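# TSI: An Exact Time-Stamp Inversion Attack on Local Stochastic Average Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** LoSAC is a federated optimization method in which clients refresh an estimate of the global gradient after every local step. Its delayed gradients were proposed as a defense against data reconstruction. We ask what the refresh itself reveals, and find that it marks each gradient with its step number. We turn this into an attack, time-stamp inversion (TSI). On tanh networks with at least two hidden layers of width $2T+1$, where $T$ is the number of local steps, a passive server recovers every sampled input exactly, in every round, using polynomially many arithmetic operations. Under mild conditions on the data, this holds for almost every initialization and step size. It allows either repeated samples or more samples than input dimensions. A variant needs only the broadcasts, so it survives secure aggregation. Finally, exactly one local step-size schedule, up to scale, removes the time stamps. That schedule also halves the upload.

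## 1 Introduction

Federated optimization (FedOpt) trains a shared model while the data stay with the clients [1]. Clients take several local steps to save communication, and methods such as SCAFFOLD [2] correct the resulting drift with an estimate of the global gradient. LoSAC, due to Chen et al. [3], refreshes this estimate after every local step, using a table of delayed gradients. Each client uploads two increments, one for the model and one for the estimate.

Chen et al. argue that this design also resists Deep Leakage from Gradients (DLG) [4]. They give two reasons [3, Section 4.2], which are the challenges facing an attacker. (1) *Hidden evaluation points.* The stored gradients were computed at many local models that the server never sees. (2) *Accumulation.* The server receives only increments summed over a round. Their experiment supports the argument by attacking the model increment alone.

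We ask what the two increments reveal together. An early gradient stays in the refreshed estimate longer than a late one, so it moves the model slightly further. The upload therefore gives both the sum of the per-step gradient changes and the same sum weighted by step number. In a dense layer these changes have low rank, and two sums suffice to separate all $T$ of them. Our contributions are as follows.

- We propose TSI and prove that it recovers all sampled inputs along the actual training trajectory (Theorem 5). The attacker does not choose the weights and does not know the labels, the sampled indices or the delayed models. The required width is optimal up to a constant factor.
- We extend the attack to secure aggregation (Theorem 6). For a simpler first-layer version, we give guarantees for ReLU networks and for perturbed messages (Propositions 7 and 8).
- For linear regression, we determine exactly what a full-rank first upload reveals under any local step-size schedule. A geometric schedule is the only one that reveals no more than FedAvg (Theorem 9).

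Section 2 reviews related work, Section 3 develops the attack, and Section 4 states the guarantees. Longer proofs are in the appendices. The paper is theoretical and reports no experiments.

**Mathematical notations:** $[n]=\{1,\dots,n\}$ and $\bar h=(h,1)$. For a matrix $X$, we write $X^\dagger$ for its pseudoinverse, $\operatorname{row}X$ and $\operatorname{col}X$ for its row and column spaces, and $\widetilde X$ for $X$ without its last column. Norms are Euclidean or spectral.

## 2 Related Work

### 2.1 Federated Optimization

A FedAvg client [1] uploads one sum of gradients. A SCAFFOLD client uploads two vectors, but under Option II of [2] either one determines the other, given the broadcast. LoSAC builds on SAGA [5], and its two messages are not redundant.

The closest result we know on auxiliary messages is that of Maithripala, Qiu and Lin [6]. They recover the gradient trajectory of a gradient-tracking method that takes one local update between communications. We recover the data themselves, and the number of unknown gradients per pair of messages may grow linearly with the width. Lam et al. [7] attack secure aggregation passively, using participation statistics as side information.

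### 2.2 Gradient Inversion

Gradient matching [4] and its extension to FedAvg [8] give approximate reconstructions without recovery guarantees. Phong et al. [9] observed that a single example can be read from the rank-one gradient of a dense layer. For batches, low rank has been combined with source separation [10], span-membership tests [11] and subspace penalties [12].

SPEAR [13] and SPEAR++ [14] recover batches exactly by using ReLU sparsity. As noted in [12], their guarantees do not directly extend to non-sparse activations. Wang, Lee and Lei [15] prove approximate recovery by tensor decomposition at prescribed random weights.

**Table 1.** Attacks at width $m$ and input dimension $d$. The earlier attacks need one message. TSI needs both messages of LoSAC.

| Attack | Activation | Number of inputs | Recovery | Computation |
|---|---|---|---|---|
| Wang et al. [15] | broad class | $\tilde O(d^{1/4})$, independent | error $\tilde O(\sqrt{d/m})$ | polynomial |
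| SPEAR [13] | ReLU | at most $\min(m,d)$, independent | exact | exponential |
| SPEAR++ [14] | ReLU | at most $\min(m,d)$, independent | exact in experiments | nonconvex search |
| TSI | tanh | up to $(m-1)/2$ per round, may exceed $d$ | provably exact | polynomial |

Our separation step is Jennrich's simultaneous diagonalization [16, 17] with known eigenvalues. We also use the rank-one formula of [9] and a span test in the spirit of [11]. What is new is that LoSAC supplies the matrices for this step, that repeated samples and old table entries can be resolved through a hidden layer, and that the rank conditions hold throughout training.

## 3 TSI Algorithm

We recall LoSAC [3, Algorithm 2]. There are $N\ge2$ clients. Client $i$ has losses $f_{i,j}$ for $j\in[n_i]$, scaled gradients $g_{i,j}=n_i\nabla f_{i,j}$, and table entries $y_{i,j}$. The server holds a model $x$, initially $x^0$, and a vector $\phi$. We start $\phi$ and the tables at zero, a choice that [3] leaves open.

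In each round, $S$ clients receive $(x,\phi)$. Each sets $(x^1,\phi^1)=(x,\phi)$. For $t=1,\dots,T$, it draws an index $j_t$ and computes

$$
\begin{aligned}
&G_t=g_{i,j_t}(x^t),\qquad E_t=G_t-y_{i,j_t},\qquad y_{i,j_t}\leftarrow G_t,\\
&x^{t+1}=x^t-\eta\,(\phi^t/N+E_t),\qquad \phi^{t+1}=\phi^t+E_t .
\end{aligned}\tag{1}
$$

It uploads $\Delta x=x^{T+1}-x$ and $\Delta\phi=\phi^{T+1}-\phi$. The server adds $\frac1N\sum\Delta x$ to $x$ and $\frac NS\sum\Delta\phi$ to $\phi$. The attacker knows $N,S,T,\eta$ and only reads messages.

The model is a fully connected network with $K$ hidden layers of width $m$. An input $a\in\mathbb R^d$ has last coordinate $1$, and

$$
h^{(1)}=\psi(W_1a),\qquad h^{(l)}=\psi(W_l\bar h^{(l-1)}),\qquad \text{output}=W_{K+1}\bar h^{(K)}.
$$

Subscripts $1$ and $2$ select the $W_1$ and $W_2$ blocks of a parameter vector. Write $h=h^{(1)}$. The chain rule gives vectors $\alpha_t,\delta_t\in\mathbb R^m$ with

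$$
G_{t,1}=\alpha_ta_t^\top,\qquad G_{t,2}=\delta_t\bar h_t^\top,\qquad \alpha_t=\Sigma_t(\widetilde W_2^{\,t})^\top\delta_t . \tag{2}
$$

Here $W_2^t$ is the second block of $x^t$, and $\Sigma_t$ is the diagonal matrix of first-layer activation derivatives. For $\psi=\tanh$, we have $\Sigma_t=\operatorname{diag}(1-h_t^2)$.

### 3.1 Naive First-Layer Inversion

**Lemma 1.** *The server can compute*

$$
P:=\Delta\phi=\sum_{t=1}^TE_t,\qquad Q:=\frac N\eta\Delta x+T\phi+(N+T)\Delta\phi=\sum_{t=1}^Tt\,E_t .
$$

*Proof.* Induction on (1) gives

$$
x^t=x-\frac\eta N\Big[(t-1)\phi+\sum_{s<t}(N+t-1-s)E_s\Big]. \tag{3}
$$

Take $t=T+1$ and rearrange. ∎

For matrices $X,Y$ of equal size and $t\in[T]$, define

$$
\Pi_t(X,Y)=\Bigg[\prod_{s\in[T]\setminus\{t\}}\frac{t\,(I-sXY^\dagger)}{t-s}\Bigg]X .
$$

**Lemma 2.** *Let $X=\sum_kp_ku_kv_k^\top$ and $Y=\sum_kq_ku_kv_k^\top$, where $\{u_k\}$ and $\{v_k\}$ are each linearly independent. Suppose $q_k\ne0$ and $p_k/q_k\in\{0,1,\frac12,\dots,\frac1T\}$ for all $k$. Then*

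$$\Pi_t(X,Y)=\sum_{k:\ q_k=tp_k}p_ku_kv_k^\top .$$

*Proof.* With $U=[u_k]$, independence gives $XY^\dagger=U\operatorname{diag}(p_k/q_k)U^\dagger$. The product in $\Pi_t$ therefore fixes $u_k$ if $p_k/q_k=1/t$, and annihilates it if $p_k/q_k=1/s$ with $s\ne t$. Terms with $p_k=0$ are absent from $X$. ∎

The next statement allows any activation. It also allows each table entry to cover a block of $b$ examples, as in [3, Remark 1].

**Proposition 3.** *If $\operatorname{rank}P_1=bT$, then $\Pi_t(P_1,Q_1)=E_{t,1}$ for all $t$. The row space of this matrix is the span of the inputs used at step $t$. For $b=1$, any nonzero row, scaled to end in $1$, equals $a_t$.*

*Proof.* A new gradient and the entry it replaces use the same inputs. Hence $E_{t,1}$ is a sum of $b$ terms $ua^\top$. If all $bT$ terms sum to a matrix of rank $bT$, then their left factors are independent and so are their right factors. Apply Lemma 2. ∎

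The attacker can check the rank condition directly.

#### 3.1.1 Limitation of first-layer inversion

The rank condition fails if the inputs are dependent, as they must be when $bT>d$. It also fails if an index is drawn twice in a round, which LoSAC permits. Both failures arise because the right factors of $G_{t,1}$ are the fixed inputs.

### 3.2 Time-Stamp Inversion

Now let $b=1$, $\psi=\tanh$ and $K\ge2$. The right factor $\bar h_t$ of $G_{t,2}$ changes with the model, even when the example does not. We therefore separate the steps in the second layer.

Suppose an example with old entry $y$ is drawn at steps $s_1<\dots<s_k$. Its contributions to $P$ and $Q$ are, respectively,

$$
G_{s_k}-y\qquad\text{and}\qquad s_kG_{s_k}-s_1y-\sum_{l<k}(s_{l+1}-s_l)G_{s_l}. \tag{4}
$$

Thus the last gradient carries the time of the last visit, and the old entry carries the time of the first visit. The other gradients appear only in $Q$.

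This yields $(\delta_t,h_t)$ for all $t$ in the set $J$ of last visits. It also determines the hidden weights $W_2^t$ well enough to find $\alpha_t$. The inputs then solve a linear system.

**Algorithm 1: TSI against one client.** Keep a list $\mathcal L$, initially empty, of tuples $(a,\alpha,h,\delta)$. On each upload:

1. Form $P$ and $Q$. Set $C_t=\Pi_t(P_2,Q_2)$ for $t\in[T]$, and $H=\operatorname{row}\big(\sum_tt\,\widetilde C_t-\widetilde Q_2\big)$.
2. Set $C_t'=C_t$ and $P'=P_1$. Whenever a tuple in $\mathcal L$ has $\bar h\in\operatorname{row}C_t$, add $\delta\bar h^\top$ to $C'_t$, add $\alpha a^\top$ to $P'$, and delete the tuple.
3. Set $J=\{t:C'_t\ne0\}$. For $t\in J$, factor $C'_t=\delta_t\bar h_t^\top$.
4. For $t\in J$, set
$$V_t=W_2-\frac\eta N\Big[(t-1)\phi_2+\sum_{s<t}(N+t-1-s)C_s\Big],\qquad \mathcal A_t=\Sigma_t\big(\widetilde V_t^\top\delta_t+H\big).$$
If $H=\{0\}$, let $\alpha_t$ be the point of $\mathcal A_t$. Otherwise let it be the point of $\mathcal A_t\cap\operatorname{col}P'$.
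5. Solve $P'=\sum_{t\in J}\alpha_ta_t^\top$ for the $a_t$. Output them and add the tuples $(a_t,\alpha_t,h_t,\delta_t)$ to $\mathcal L$.

**Remark 1.** Every step reduces to matrix products and Gaussian elimination. The number of arithmetic operations is polynomial in $m$, $d$, $T$ and $|\mathcal L|$.

### 3.3 Extension to Secure Aggregation

Two consecutive broadcasts reveal $\sum\Delta x$ and $\sum\Delta\phi$ over the participating clients. They therefore reveal the sums $P^{\rm agg}$ and $Q^{\rm agg}$ of $P$ and $Q$, even when individual uploads are hidden. For round $r$, an observer computes

$$
\mathcal V_{r,t}=\operatorname{row}\Pi_t(P_1^{\rm agg},Q_1^{\rm agg}).
$$

Whenever two such spaces intersect in a line, the observer outputs the point of that line whose last coordinate is $1$.

## 4 Theoretical Analysis

We first establish exact recovery. We then treat secure aggregation, ReLU networks and perturbations, and finally remove the time stamps.

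Fix the data and the sampled clients and indices. A statement holds *generically* if, for all but countably many $\eta>0$, it holds for Lebesgue-almost every $x^0$. There are countably many finite sampling sequences, so the exceptional sets can be chosen for all sequences and rounds at once.

### 4.1 Exact Recovery

**Assumption 1.**

- **A1.** $K\ge2$, $\psi=\tanh$ and $b=1$. The loss is half the squared error, or softmax cross-entropy with at least two classes.
- **A2.** $\langle a,a'\rangle>0$ for any two inputs of any clients.

Inputs end in $1$, so A2 holds for all nonnegative features, such as pixels, and for all feature vectors of norm below $1$. The labels are arbitrary.

The main difficulty is that the vectors in (2) are not free parameters. One initialization determines them in all rounds. The next lemma shows that they nevertheless stay in general position.

**Lemma 4.** *Under Assumption 1 with $m\ge2T+1$, the following hold generically for each client.*

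*(a) Over any $m$ or fewer of its local steps, from any rounds, each of the families $\{h\}$, $\{\delta\}$ and $\{\alpha\}$ is linearly independent.*

*(b) In each of its rounds and for each $t$, the family $\{\alpha_s\}_{s\in J}\cup\{\Sigma_th_s\}_{s\in[T]\setminus J}$ is linearly independent.*

**Theorem 5.** *Let Assumption 1 hold and $m\ge2T+1$. Suppose that in each round in which a client participates, either its $T$ indices are distinct, or the distinct examples it draws have linearly independent inputs. Then, generically, Algorithm 1 outputs after each upload exactly the inputs that this client used in that round.*

There is no restriction on the number of rounds, the size of the local dataset or the participation pattern. The step size need not be small. With sampling without replacement, $d$ is unrestricted as well.

**Remark 2 (width).** No guarantee valid for all $d$ can hold with $m<T/2$. A first-round upload on $T$ distinct examples is an analytic function of $T(d-1)$ features. It has $2md+O(1)$ coordinates as $d\to\infty$. If $m<T/2$ and $d$ is large, the constant rank theorem shows that, near almost every dataset, this function is a projection with positive-dimensional fibers in suitable coordinates.

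**Remark 3 (data).** The determinants behind Lemma 4 are analytic in the features too. Hence A2 can be replaced by "for almost every choice of features".

### 4.2 Recovery under Secure Aggregation

**Theorem 6.** *Let Assumption 1 hold, $T\ge2$ and $m\ge ST+2$. Suppose each client draws distinct indices within a round, and any $ST$ examples have linearly independent inputs. Then, generically, $\mathcal V_{r,t}$ is the span of the $S$ inputs used at step $t$ of round $r$.*

*Suppose further that cohorts are uniform, that each client draws uniformly without replacement from at least $n$ examples, and that these choices are independent across clients and rounds. Given that an example is used at $(r,t)$ and $(r',t')$ with $r\ne r'$, the observer recovers its input with probability at least*

$$1-\frac{(S-1)^2}{(N-1)\,n}.$$

### 4.3 ReLU Networks and Perturbed Messages

The neural-network experiments in [3] use ReLU and blocks of examples. Call the vector $\mathbf 1[W_1^ta>0]$ the *pattern* of an input used at step $t$.

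**Proposition 7.** *Let $\psi$ be ReLU, $K\ge1$ and $b\ge1$, with either loss of A1. Generically, the following holds at a client's first participation. If its $bT$ inputs are linearly independent, their patterns are linearly independent, and each activates some unit in every hidden layer, then $\operatorname{rank}P_1=bT$.*

Proposition 3 then gives the inputs when $b=1$. For $b>1$ it gives the first-layer gradient of each block. A batch attack such as SPEAR then faces $T$ problems of size $b$ in place of one of size $bT$.

Theorem 5 assumes exact arithmetic, and Algorithm 1 can be ill-conditioned when an example is evaluated at nearby models. For the first-layer attack we have an explicit error bound.

**Proposition 8.** *Let $X=UA^\top$ and $Y=U\operatorname{diag}(\tau_j)A^\top$, where $A=[a_1,\dots,a_k]$ and the $\tau_j\in[T]$ are distinct. Let $\sigma>0$ be the $k$th singular value of $X$, and let $\kappa$ be the condition number of $A$. Suppose $\|\hat X-X\|,\|\hat Y-Y\|\le\varepsilon\le\sigma/3$.*

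*Let $z$ minimize $\|(\hat Y-\tau_j\hat X)^\top z\|$ subject to $\|\hat X^\top z\|=1$, over the span of the top $k$ left singular vectors of $\hat X$. Then*

$$\sin\angle(\hat X^\top z,\ a_j)\le 8T\kappa\,\varepsilon/\sigma .$$

By Lemma 1, errors $\varepsilon_x$ and $\varepsilon_\phi$ in the two messages allow $\varepsilon=N\varepsilon_x/\eta+(N+T)\varepsilon_\phi$.

### 4.4 Removing the Time Stamps

Replace $\eta$ in (1) by public step sizes $\eta_t>0$. Unrolling gives

$$
\Delta x=-\frac1N\Big(\sum_t\eta_t\Big)\phi-\sum_tw_tE_t,\qquad w_t=\eta_t+\frac1N\sum_{s>t}\eta_s. \tag{5}
$$

Partition $[T]$ into *classes* of steps with equal $w_t$.

**Theorem 9.** *(a) There is a single class if and only if $\eta_t=\eta\,(1-1/N)^{T-t}$ for some $\eta>0$. In that case, for every model and round,*

$$\Delta x=-\eta\Big(\Delta\phi+\big[1-(1-1/N)^T\big]\phi\Big),$$

*so the client needs to upload only $\Delta\phi$.*

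*(b) Consider the loss $\frac12\|Wa-\xi\|^2$ with unknown labels $\xi\in\mathbb R^m$, under any schedule. Suppose a client participates for the first time, draws distinct indices, and has $\operatorname{rank}\Delta\phi=T$. Then inputs $a'_1,\dots,a'_T$ produce the same upload for some labels if and only if, for every class $F$,*

$$\operatorname{span}\{a'_t:t\in F\}=\operatorname{span}\{a_t:t\in F\}.$$

With LoSAC's constant step size, all classes are singletons, and the upload determines every input. With the geometric schedule it determines only their joint span. The same proof gives this span as the answer for FedAvg. For the setting $(N,T)=(1000,5)$ of [3], the geometric schedule changes each step size by at most $0.4\%$.

This repair is not a general privacy guarantee. Attacks that use one message, or that combine rounds, may still apply. We make no claim about its convergence rate.

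## 5 Conclusion

The local refresh that distinguishes LoSAC also lets an observer separate its local steps. For tanh networks of width linear in $T$, this gives exact passive recovery throughout training. A geometric step-size schedule removes this source of leakage and makes one of the two messages unnecessary. We have not proved an every-round theorem for ReLU networks, recovery of individual examples within blocks, or a finite-precision bound for Algorithm 1.

## References

[1] H. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[2] S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

[3] H. Chen, H. Wang, Q. Yao, Y. Li, D. Jin and Q. Yang. LoSAC: An efficient local stochastic average control method for federated optimization. arXiv:2112.07839.

[4] L. Zhu, Z. Liu and S. Han. Deep leakage from gradients. NeurIPS, 2019.

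[5] A. Defazio, F. Bach and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. NeurIPS, 2014.

[6] M. Maithripala, C. Qiu and Z. Lin. Communication-efficient differentially private gradient tracking for distributed optimization via local updates. arXiv:2610.04854.

[7] M. Lam et al. Gradient disaggregation: Breaking privacy in federated learning by reconstructing the user participant matrix. ICML, 2021.

[8] D. I. Dimitrov et al. Data leakage in federated averaging. arXiv:2206.12395.

[9] L. T. Phong et al. Privacy-preserving deep learning via additively homomorphic encryption. IEEE Trans. Inf. Forensics Secur., 2018.

[10] S. Kariyappa et al. Cocktail party attack: Breaking aggregation-based privacy in federated learning using independent component analysis. ICML, 2023.

[11] I. Petrov et al. DAGER: Exact gradient inversion for large language models. NeurIPS, 2024.

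[12] K. Bouros and A. P. Liavas. Gradient inversion through linear and affine subspace constraints. arXiv:2611.13976.

[13] D. I. Dimitrov, M. Baader, M. N. Müller and M. Vechev. SPEAR: Exact gradient inversion of batches in federated learning. NeurIPS, 2024.

[14] A. Bakarsky, D. I. Dimitrov, M. Baader and M. Vechev. SPEAR++: Scaling gradient inversion via sparsely-used dictionary learning. arXiv:2510.24200.

[15] Z. Wang, J. D. Lee and Q. Lei. Reconstructing training data from model gradient, provably. AISTATS, 2023.

[16] R. A. Harshman. Foundations of the PARAFAC procedure. UCLA Working Papers in Phonetics 16, 1970.

[17] S. E. Leurgans, R. T. Ross and R. B. Abel. A decomposition for three-way arrays. SIAM J. Matrix Anal. Appl. 14, 1993.

[18] B. S. Mityagin. The zero set of a real analytic function. Math. Notes 107, 2020.

## A Useful Lemmas

**Lemma 10.** *If finitely many vectors are real analytic in $(x^0,\eta)$ on the whole space and linearly independent at one point, then they are generically independent.*

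*Proof.* Let $D(x^0,\eta)$ be their Gram determinant, with $D(x^*,\eta^*)\ne0$. The function $D(x^*,\cdot)$ has countably many zeros. For any other $\eta$, the function $D(\cdot,\eta)$ is analytic and not identically zero, so its zero set is null [18]. ∎

Under A1, all iterates are analytic in $(x^0,\eta)$. It therefore suffices to find one suitable initialization and step size for each independence claim. These choices serve only the proof and are not used by the attacker.

An *event* $e$ is step $t$ of a participating client in round $r$. Its *depth* is $|e|=(r-1)T+t-1$. Different events of one client have different depths. We write $x_e,G_e,a_e$ and so on for the quantities at $e$.

**Lemma 11.** *There are constants $c_{ee'}$, depending only on $N,S,T$ and the sampling sequence, such that*

$$x_e=x^0-\eta\sum_{|e'|<|e|}c_{ee'}G_{e'}.$$

*If $|e|\ge1$, the constants with $|e'|=|e|-1$ are nonnegative and not all zero.*

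*Proof.* The tables and $\phi$ start at zero, and all updates are linear in the gradients. This gives the formula. A gradient of depth $|e|-1$ enters $x_e$ only through the term $E$ of its own step. If $t>1$, its coefficient is $1$ for the same client and $0$ for the others. If $t=1$, its coefficient is $1/N$. ∎

A *reduced network* has only $k\le m$ units in its first layer, and its second-layer bias is the sum of $\nu\ge1$ separately trained vectors. The original network is the case $k=m$, $\nu=1$. Lemmas 10 and 11 apply to reduced networks unchanged.

**Lemma 12.** *Let Assumption 1 hold for a reduced network. Over any $k$ or fewer events of one client, each of $\{h_e\}$, $\{\delta_e\}$ and $\{\alpha_e\}$ is generically independent.*

*Proof.* We construct a limit in which the coordinates of these vectors are values of polynomials with distinct degrees.

*The initialization.* Fix a nonzero vector $u$ in the output space, with zero sum in the softmax case. Let $\iota=(0,\dots,0,1)\in\mathbb R^d$. Initialize as follows.

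- Each row of $W_1$ is $\epsilon\iota^\top$.
- $\widetilde W_2$ has diagonal entries $\lambda_1,\dots,\lambda_k$ and is zero elsewhere.
- $\widetilde W_l=I$ for $3\le l\le K$, and all biases of layers $2,\dots,K$ are zero.
- The first $k$ columns of $\widetilde W_{K+1}$ equal $\epsilon u$, and the others are zero.
- The output bias is $\beta$.

*The limit $\epsilon\to0$.* By induction on depth, the hidden activations and the signals backpropagated to hidden layers are $O(\epsilon)$. Hence $\widetilde W_2,\dots,\widetilde W_K$ move by $O(\epsilon^2)$, and the output equals the current output bias plus $O(\epsilon^2)$.

Let $\xi_e$ be the label and $p_e$ the output or its softmax. The residual $n_i(p_e-\xi_e)$ converges to the residual $\rho_e$ of the run that has only an output bias. This limit is continuous in $(\beta,\eta)$ and does not depend on the $\lambda_q$.

Divide $W_1$, $\widetilde W_{K+1}$, the hidden biases and $h,\delta,\alpha$ by $\epsilon$. Since $\tanh(\epsilon z)/\epsilon\to z$, these quantities converge and the units decouple. For unit $q\le k$, write $\lambda=\lambda_q$. Let $\omega_e$ be its row of $W_1$, $v_e$ its output column, and $\gamma_e$ the sum of its $\nu+K-2$ biases in layers $2,\dots,K$. Its limiting coordinates satisfy

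$$
h_e=\langle \omega_e,a_e\rangle,\qquad \delta_e=\langle v_e,\rho_e\rangle,\qquad \alpha_e=\lambda\delta_e,
$$

and, by Lemma 11,

$$
\begin{aligned}
\omega_e&=\iota-\eta\sum_{e'}c_{ee'}\lambda\delta_{e'}a_{e'},\\
\gamma_e&=-\eta(\nu+K-2)\sum_{e'}c_{ee'}\delta_{e'},\\
v_e&=u-\eta\sum_{e'}c_{ee'}(\lambda h_{e'}+\gamma_{e'})\rho_{e'} .
\end{aligned}
$$

*The degrees.* By induction, $\omega_e$, $\gamma_e$ and $v_e$ are polynomials in $\lambda$ of degree at most $|e|$. They are the same polynomials for all $q\le k$.

Write the coefficients of $\lambda^{|e|}$ in $h_e$ and $\delta_e$ as $(-\eta)^{|e|}X_e$ and $(-\eta)^{|e|}Y_e$. At depth zero, $X_e=1$ and $Y_e=\langle u,\rho_e\rangle$. At positive depth,

$$
X_e=\sum_{|e'|=|e|-1}c_{ee'}\langle a_e,a_{e'}\rangle Y_{e'},\qquad
Y_e=\sum_{|e'|=|e|-1}c_{ee'}\langle \rho_e,\rho_{e'}\rangle X_{e'} . \tag{6}
$$

Use (6) to define $X_e,Y_e$ at $\eta=0$ as well. There $\rho_e=n_i(p-\xi_e)$, where $p$ is $\beta$ or its softmax. Substitute $p=p_0+su$, where $p_0$ is the uniform probability vector. For small $|s|$, some $\beta$ realizes this $p$.

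Now $X_e$ and $Y_e$ are polynomials in $s$. For large $s$, all $\langle u,\rho_e\rangle$ and $\langle\rho_e,\rho_{e'}\rangle$ are positive. Then A2, Lemma 11 and (6) give $X_e,Y_e>0$. So none of these polynomials vanishes identically, and some small $s$ makes them nonzero for all the given events. By continuity they stay nonzero for some $\eta>0$.

For this $(\beta,\eta)$, the polynomials $h_e$ and $\delta_e$ have degree exactly $|e|$, and $\alpha_e$ has degree $|e|+1$. The given events have distinct depths, so each family of polynomials is independent. Their vectors of values at $\lambda_1,\dots,\lambda_k$ are therefore independent for almost every choice of these points. Independence persists for small $\epsilon>0$, and Lemma 10 finishes the proof. ∎

Next we embed a reduced network in the original one by adding saturated units.

**Lemma 13.** *Fix a run of a reduced tanh network with $\nu=m-k+1$ and total initial second-layer bias $\gamma^0$. Add $m-k$ first-layer units, where unit $q$ has incoming weights $\omega_q+B\iota$ and outgoing weights $u_q\in\mathbb R^m$. Use a single second-layer bias, initially $\gamma^0-\sum_qu_q$.*

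*As $B\to\infty$, the vector $\delta_e$ and the first $k$ coordinates of $h_e,\alpha_e$ converge to those of the reduced run. For each added unit,*

$$
\frac{\exp(2B)}4\,(1-h_{e,q}^2)\to\exp(-2\langle\omega_q,a_e\rangle),\qquad
\frac{\alpha_{e,q}}{1-h_{e,q}^2}\to\langle u_q+\Delta_e,\delta_e\rangle .
$$

*On the right, $\delta_e$ and $\Delta_e=-\eta\sum_{e'}c_{ee'}\delta_{e'}$ belong to the reduced run, so they do not depend on the $u_q$ or $\omega_q$.*

*Proof.* Induct on depth using Lemma 11. At earlier events, the gradients of the added incoming weights tend to zero. So the preactivation of unit $q$ at $e$ is $B+\langle\omega_q,a_e\rangle+o(1)$. This gives the first limit and $h_{e,q}\to1$.

At each earlier event $e'$, the gradient of each added outgoing column tends to $\delta_{e'}$. Hence that column tends to $u_q+\Delta_e$. These columns and the bias together contribute $\gamma^0+\nu\Delta_e$ to the second layer in the limit, as the $\nu$ biases do in the reduced run. The remaining claims follow from continuity and (2). ∎

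## B Proof of Lemma 4

Part (a) is Lemma 12 with $k=m$ and $\nu=1$.

For (b), apply Lemma 12 with $k=T$ and $\nu=m-T+1$. Choose a reduced run in which $\{h_s\}_{s\in[T]}$ and $\{\delta_s\}_{s\in[T]}$ are each independent in the given round.

Add $m-T\ge T+1$ units as in Lemma 13, all with $\omega_q=0$. Give one of them $u_q=0$. For each $s'\in J$, give another a vector $u_q$ with $\langle u_q,\delta_s\rangle=\mathbf 1[s=s']$ for all $s\in J$.

Consider the matrix with columns $\Sigma_t^{-1}\alpha_s$ for $s\in J$ and $h_s$ for $s\notin J$. It converges as $B\to\infty$, and the row of an added unit tends to

$$
\big(\langle u_q+\Delta_s,\delta_s\rangle\big)_{s\in J},\quad (1)_{s\notin J}.
$$

Subtracting the row with $u_q=0$ from the other chosen rows produces the block $[\,I\ \ 0\,]$. So any null vector of the limit matrix vanishes on $J$. The first $T$ rows then force it to vanish off $J$, since the reduced $h_s$ are independent.

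The matrix therefore has full column rank for large finite $B$. Multiply by the invertible matrix $\Sigma_t$ and apply Lemma 10. ∎

## C Proof of Theorem 5

Assume the conclusions of Lemma 4. We show by induction over uploads that $\mathcal L$ holds exactly one correct tuple for each table entry written so far. This is true initially.

*Step 1.* By (4), $P_2$ and $Q_2$ involve the $T$ new gradients and at most $T$ old entries. These come from distinct events of the client. By Lemma 4(a), their factors $\delta$ are independent and so are their factors $\bar h$. The coefficient pairs in (4) are $(1,s_k)$, $(-1,-s_1)$ and $(0,s_l-s_{l+1})$. Lemma 2 gives

$$
C_t=\mathbf 1[t\text{ is a last visit}]\,G_{t,2}-\mathbf 1[t\text{ is a first visit}]\,(y^{\rm old}_{i,j_t})_2 . \tag{7}
$$

By (4) and (7), $\sum_ttC_t-Q_2$ is a combination of the $G_{s,2}$ with $s\notin J$, and all its coefficients are positive. The $\delta_s$ are independent, so

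$$H=\operatorname{span}\{h_s:s\notin J\}.$$

*Steps 2 and 3.* By (7), $\operatorname{row}C_t$ is spanned by the vectors $\bar h$ of at most two events. Any three such vectors of the client are independent, because $m\ge3$. So a tuple passes the test at $t$ exactly when its entry was overwritten at step $t$.

Afterwards $C'_t=G_{t,2}\ne0$ for last visits and $C'_t=0$ otherwise. Also, by (4),

$$
P'=\sum_{t\in J}\alpha_ta_t^\top . \tag{8}
$$

Thus Step 3 finds the true $J$. Its factorization is unique because $\bar h_t$ ends in $1$.

*Step 4.* By (7), each $E_{s,2}-C_s$ is a combination of gradients $G_{s',2}$ with $s'\notin J$. By (3), so is $W_2^t-V_t$. Hence the rows of $\widetilde W_2^{\,t}-\widetilde V_t$ lie in $H$, and (2) gives $\alpha_t\in\mathcal A_t$.

If $H=\{0\}$, this determines $\alpha_t$. Otherwise some index was repeated, so by hypothesis $\{a_t\}_{t\in J}$ is independent. Then (8) gives $\operatorname{col}P'=\operatorname{span}\{\alpha_s\}_{s\in J}$. Lemma 4(b) gives $\Sigma_tH\cap\operatorname{col}P'=\{0\}$. So $\alpha_t$ is the only point of $\mathcal A_t\cap\operatorname{col}P'$.

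*Step 5.* The $\alpha_t$ are independent by Lemma 4(a), so (8) determines the $a_t$. Every example used in the round has a last visit, so all are recovered. The updated list again matches the table. ∎

## D Proof of Theorem 6

For an event $e$ of round $r$, let $e^-$ be the previous event on the same example. Terms involving $e^-$ are zero if there is none. Then

$$P_1^{\rm agg}=\sum_e(\alpha_e-\alpha_{e^-})a_e^\top,$$

where the $ST$ inputs are independent. By Lemma 2, it suffices to show that the left factors are generically independent.

Apply Lemma 12 with $k=2$ and $\nu=m-1$. Choose a reduced run in which $\delta_e-\delta_{e^-}\ne0$ for all these events. Add $m-2\ge ST$ units with a common outgoing vector $u$. By Lemma 13,

$$
\frac{\exp(2B)}4\,(\alpha_{e,q}-\alpha_{e^-,q})\to\theta_e\exp(-2\langle\omega_q,a_e\rangle),
$$

where $\theta_e=\langle u+\Delta_e,\delta_e\rangle-\langle u+\Delta_{e^-},\delta_{e^-}\rangle$.

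Each $\theta_e$ is a nonconstant affine function of $u$, so we can choose $u$ to make all of them nonzero. The functions $\omega\mapsto\exp(-2\langle\omega,a_e\rangle)$ are independent because the $a_e$ are distinct. Some choice of the $\omega_q$ therefore gives the limit matrix rank $ST$. This persists for large finite $B$, and Lemma 10 proves the first claim.

Two steps involve at most $2S\le ST$ examples, whose inputs are independent. So $\mathcal V_{r,t}\cap\mathcal V_{r',t'}$ is spanned by the inputs of their common examples.

Condition on one given example being common. Each of the other $N-1$ clients joins both rounds with probability $(S-1)^2/(N-1)^2$. It then uses the same example at both steps with probability at most $1/n$. A union bound completes the proof. ∎

## E Proofs of Propositions 7 and 8

**Proposition 7.** Fix an on/off state for every hidden unit, for every example at every event up to the given round. Replace each ReLU by multiplication with its state. The resulting run is analytic in $(x^0,\eta)$. Consider an assignment of states that meets the hypotheses for the given client.

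Take $\eta=0$, $W_1=0$, zero hidden biases, $\widetilde W_l=\mathbf 1\mathbf 1^\top$ for $2\le l\le K$, and $\widetilde W_{K+1}=u\mathbf 1^\top$. Choose the output bias so that every residual $\rho$ is nonzero. Then choose $u$ so that every $\langle u,\rho\rangle$ is nonzero.

Each example's vector $\alpha$ now equals its pattern multiplied by $\langle u,\rho\rangle$ and by the numbers of active units in layers $2,\dots,K$. These $bT$ vectors are independent, so they are generically independent by Lemma 10.

There are finitely many assignments, and the true run agrees with the run for its own assignment. At the first participation the table is zero, and independent inputs cannot repeat. Hence $P_1=\sum\alpha a^\top$, which has rank $bT$. ∎

**Proposition 8.** Let $\mathcal U$ be the stated span, and put $\zeta=\varepsilon/(\sigma-\varepsilon)$. For $z\in\mathcal U$, Weyl's inequality gives

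$$\|\hat X^\top z\|\ge(\sigma-\varepsilon)\|z\|,\qquad \|X^\top z\|\ge(\sigma-2\varepsilon)\|z\|.$$

Hence feasible points satisfy $\varepsilon\|z\|\le\zeta$, and $U^\top$ maps $\mathcal U$ bijectively onto $\mathbb R^k$.

Some feasible $z^*$ therefore has $U^\top z^*$ supported on coordinate $j$. It satisfies $(Y-\tau_jX)^\top z^*=0$, so its objective is at most $(T+1)\zeta$. For the minimizer $z$ and $c=U^\top z$, it follows that

$$\|A\operatorname{diag}(\tau_l-\tau_j)\,c\|\le2(T+1)\zeta .$$

Let $c'$ be $c$ with coordinate $j$ set to zero. Since $|\tau_l-\tau_j|\ge1$ for $l\ne j$, we get $\|Ac'\|\le2(T+1)\kappa\zeta$. Thus

$$\|\hat X^\top z-c_ja_j\|\le(2T+3)\kappa\zeta\le8T\kappa\varepsilon/\sigma .$$

As $\hat X^\top z$ is a unit vector, the claim follows. ∎

## F Proof of Theorem 9

(a) By (5), $w_t-w_{t+1}=\eta_t-(1-1/N)\eta_{t+1}$. These differences all vanish exactly for the stated schedule. Then $w_t=\eta$ and $\frac1N\sum_t\eta_t=\eta[1-(1-1/N)^T]$, which gives the formula.

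(b) The broadcast does not depend on this client's data, because the client has not participated before. By (5), the upload is equivalent to the pair

$$P=\sum_t\alpha_ta_t^\top,\qquad Q_w=\sum_tw_t\alpha_ta_t^\top,\qquad\text{where }\alpha_t=n_i(W^ta_t-\xi_t).$$

*Necessity.* Since $P$ has rank $T$, the $\alpha_t$ are independent and so are the $a_t$. Thus $Q_wP^\dagger\alpha_t=w_t\alpha_t$. Let $L_F$ be a polynomial equal to $1$ at the weight of class $F$ and $0$ at the other weights. Then

$$L_F(Q_wP^\dagger)P=\sum_{t\in F}\alpha_ta_t^\top .$$

The row space of this matrix is $\operatorname{span}\{a_t:t\in F\}$. The same calculation applies to any data producing the same upload, so the spans agree.

*Sufficiency.* For each class, collect the vectors as columns of $A_F$, $A'_F$ and $U_F=[\alpha_t]_{t\in F}$. Equal spans give $A'_F=A_FM_F$ with $M_F$ invertible. Define $[\alpha'_t]_{t\in F}=U_FM_F^{-\top}$, so that

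$$\sum_{t\in F}\alpha'_t{a'_t}^\top=\sum_{t\in F}\alpha_ta_t^\top .$$

Run the client on the inputs $a'_t$. At step $t$, with current model $W'$, choose the label $\xi'_t=W'a'_t-\alpha'_t/n_i$. The indices are distinct, so each label is chosen only once. This run has $E_t=\alpha'_t{a'_t}^\top$. It therefore has the same $P$ and $Q_w$, and hence the same upload. ∎
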